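# The Nelson-Aalen Limit Theorem under Generalized Censoring: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the functional central limit theorem of Carabarin Aguirre and Ivanoff for the Nelson-Aalen estimator under censoring by a random set. The convergence of the estimator is derived from one algebraic identity and two short lemmas, without the delta method and without Lipschitz or bounded variation assumptions. Their theorem also asserts that the normalized at-risk process converges in the uniform norm. This clause is shown to be false as stated. It is proven in $L^2$ under the original assumptions, and in the uniform norm under an additional one.

# 1 Introduction

In [7] and [8], Ivanoff and Merzbach developed a Nelson-Aalen estimator for data points that are visible only inside a random set. A functional central limit theorem for this estimator was then given by Carabarin Aguirre and Ivanoff ([3], Theorem 4.5; see also [2]). That theorem makes two assertions. The first is that the at-risk process $Z_n$ and the counting process of uncensored points, once normalized, converge jointly to a Gaussian limit $(\Delta,\Gamma)$. The second is that the normalized estimator converges to a Gaussian process $G$, which is given explicitly in terms of $\Delta$ and $\Gamma$.

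The argument in [3], the only one we know of in this generality, deduces the second assertion from the first by the functional delta method. It needs a uniform central limit theorem for $Z_n$, whose paths may be very irregular. It also needs the Hadamard differentiability of a two-parameter Stieltjes integral, the proof of which is omitted there.

Our first aim is to prove the second assertion with none of these tools. The estimator evaluates $Z_n$ only at the data points. Given one observation, the number of other individuals at risk at its location is binomial, whatever the shape of the censoring sets. This is enough to dispose of the nonlinear terms.

Our second aim is to settle the first assertion, which cannot be proven as it stands. We construct a censoring set that meets every assumption of [3] and for which
$$\sup_t |Z_n(t)-EZ_n(t)|=n\quad\text{a.s., for every } n.$$
Thus Lemma 4.6 and Corollary 4.7 of [3] fail, and so does the uniform convergence of the at-risk component in Theorem 4.5. We prove every other claim of that theorem in full, together with two corrected forms of this one.

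Several of our devices are familiar from right censoring on the line. Linearizing the estimator goes back to Breslow and Crowley [1], and its second order term has been studied as a degenerate $U$-statistic in, for example, [10] and [6]. The conditional binomial law is also standard; see [9] for a recent use. The linear term that we obtain is the one in [7] and in Proposition 4.8 of [3]. Our Lemma 3.7 is a mean-square version of the step function argument behind the differentiability of the integral (cf. [5]), and it uses the finite-rank approximation customary for degenerate kernels (cf. [11], §12.3). Related remainders are treated in [13] through entropy conditions or weak convergence of the estimated function, and we need neither for $Z_n$. Lastly, the counterexample is suggested by the fact that a Lipschitz covariogram expresses only finiteness of the perimeter [4].

The paper is arranged as follows. In §2 we describe the model and the estimator. In §3 we state and prove the limit theorem. In §4 we give the counterexample, and show that the usual censoring schemes satisfy our additional condition.

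# 2 Framework and Definitions

## 2.1 The Set-up

We work in the setting of §4 of [3]. Let $T=[0,1]^2$ with the coordinatewise order, and write $A_t=\{u\in T:u\le t\}$ and $E_t=\{u\in T:u\ge t\}$. The failure point $Y\in T$ has a law $\mu$ with Lebesgue density $\mu'$.

**Definition 2.1** *The survival function, hazard function and integrated hazard of $Y$ are*
$$S(t)=\mu(E_t),\qquad h(t)=\frac{\mu'(t)}{S(t)},\qquad H_{A_t}=\int_{A_t}h(u)\,du,$$
*with $h=0$ where $S=0$.*

The point $Y$ is seen only if it falls in a random set $\xi\subseteq T$, which is independent of $Y$. This set is a *domain* (the closure of its interior), and each $\{t\in\xi\}$ is an event. The $*$-anti-clouds of [3] are also adapted and have null boundaries, but our proofs use neither property. Since
$$\operatorname{dist}(u,\xi)=\inf\{|u-q|:q\in\xi\cap\mathbf Q^2\},$$
the indicator $I_{\{u\in\xi\}}$ is jointly measurable in $(u,\xi)$. For a closed square $C$, both $\{C\subseteq\xi\}$ and $\{C\cap\xi\neq\emptyset\}$ are events for the same reason.

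Let $X_i=(Y_i,\xi_i)$ be independent copies of $X=(Y,\xi)$. For a square integrable function $f$ of $X$, write $Ef=Ef(X)$ and
$$\mathbb G_nf=\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_i)-Ef\big).$$
Let $\mathbb G$ be a mean-zero Gaussian process indexed by such functions, with $E(\mathbb Gf\,\mathbb Gf')=\operatorname{Cov}(f,f')$.

## 2.2 The Nelson-Aalen Estimator

The at-risk indicator and the counting process of one individual are
$$R_u(X)=I_{\{Y\in E_u\}}I_{\{u\in\xi\}},\qquad N_t(X)=I_{\{Y\in A_t\cap\xi\}}.$$
Put $Z_n(u)=\sum_{i\le n}R_u(X_i)$ and
$$z_n(u)=\frac{Z_n(u)}n,\qquad z(u)=ER_u=S(u)P(u\in\xi),$$
$$\nu_n(B)=\frac1n\sum_{i=1}^nI_{\{Y_i\in B\cap\xi_i\}},\qquad \nu(B)=E\nu_n(B)=\int_BP(u\in\xi)\,\mu(du).$$
Both measures have mass at most 1. The estimator is
$$\hat H^{(n)}_{A_t}=\sum_{\{i:\,Y_i\in A_t\cap\xi_i\}}\frac1{Z_n(Y_i)}=\int_{A_t}\frac{d\nu_n}{z_n}.$$
No denominator vanishes, because an uncensored individual is at risk at its own failure point. The three processes to be studied are
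$$D_n(u)=\mathbb G_nR_u=\sqrt n\,(z_n-z)(u),\qquad C_n(t)=\mathbb G_nN_t=\sqrt n\,(\nu_n-\nu)(A_t),$$
$$U^{(n)}_t=\sqrt n\,\big(\hat H^{(n)}_{A_t}-H_{A_t}\big).$$

# 3 A Functional Central Limit Theorem

Fix $\tau$ with $S(\tau,\tau)>0$ and let $Q=[0,\tau]^2$. We write $l^\infty$ for bounded functions with the uniform norm, and $\Rightarrow$ for weak convergence as in [12]. The space $D[0,1]^2$ of [3] is a subspace of $l^\infty(T)$ with the same norm, so it needs no separate treatment.

A *bracket of size $\eta$* is a set $\{f:f^-\le f\le f^+\}$, where $f^\pm$ are square integrable and $E(f^+-f^-)^2\le\eta^2$. Call a class of measurable functions of $X$ *polynomially bracketed* if, for some $a$, it can be covered by $O(\eta^{-a})$ such brackets as $\eta\downarrow0$. Finite unions and differences $\{f-f'\}$ of such classes have the same property. The one empirical process result we use is a special case of the classical bracketing theorem.

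**Proposition 3.1** *([11], Theorem 19.5 and Lemma 18.15) If $\mathcal F$ is polynomially bracketed, then $\mathbb G_n$ converges weakly in $l^\infty(\mathcal F)$ to a tight version of $\mathbb G$, whose paths are uniformly continuous for the $L^2$ distance.*

The hypotheses of [3], numbered 4.2 to 4.4 there, are the following.

**Assumption 3.2** *The function $P(t\in\xi)$ is continuous and bounded away from $0$ on $T$, and $P(s\in\xi,\,t\notin\xi)\le K|s-t|$ for some $K$ and all $s,t\in T$.*

**Assumption 3.3** *$S$ is Lipschitz.*

**Assumption 3.4** *$1/z$ has bounded variation on $Q$.*

**Theorem 3.5** *Under Assumptions 3.2 and 3.3 there are mean-zero, jointly Gaussian processes $\Delta$, $\Gamma$ on $T$ and $G$ on $Q$, all with continuous paths, such that the following hold.*

1. *$(C_n,U^{(n)})\Rightarrow(\Gamma,G)$ in $l^\infty(T)\times l^\infty(Q)$. For this part, the two assumptions may be replaced by $\inf_{u\in Q}P(u\in\xi)>0$.*

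2. *If Assumption 3.4 holds, then almost surely, for all $t\in Q$,*
$$G_t=\int_{A_t}\frac{d\Gamma(u)}{S(u)P(u\in\xi)}-\int_{A_t}\frac{\Delta(u)h(u)}{S(u)P(u\in\xi)}\,du,\tag{1}$$
*where the first integral is understood through integration by parts.*

3. *Jointly with the convergence in part 1, $D_n\Rightarrow\Delta$ both in finite-dimensional distributions and in $L^2(T)$.*

4. *Say that $\xi$ splits a set if both $\xi$ and its complement meet it. Suppose that for some $K_1,\alpha>0$ and every square $[s,s']\subseteq T$,*
$$P(\xi\text{ splits }[s,s'])\le K_1|s-s'|^\alpha.\tag{2}$$
*Then $(D_n,C_n,U^{(n)})\Rightarrow(\Delta,\Gamma,G)$ in $l^\infty(T)\times l^\infty(T)\times l^\infty(Q)$.*

Theorem 4.5 of [3] claims the uniform convergence of $D_n$ without (2), and Example 4.1 will refute that claim. Everything else in their theorem is contained in parts 1 to 3.

We need two lemmas. The first, which handles the linear terms, is the usual bracketing of distribution functions (cf. [11], Example 19.6).

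**Lemma 3.6** *Let $M$ be a random measure on $T$ that is a function of $X$. Suppose that $M(T)\le b$ for a constant $b$, and that the mean measure $m=EM$ is absolutely continuous. Then $\{M(A_t):t\in T\}$ is polynomially bracketed, and $t\mapsto M(A_t)$ is continuous in $L^2$.*

**Proof:** We have $E(M(A_s)-M(A_t))^2\le b\,m(A_s\triangle A_t)$, which gives the continuity. Cut $T$ into $k$ vertical strips, and also into $k$ horizontal strips, each of $m$-measure at most $b/k$. If $t$ lies in the cell $[s,s']$ of the resulting grid, then
$$M(A_s)\le M(A_t)\le M(A_{s'}),\qquad m(A_{s'}\setminus A_s)\le 2b/k.$$
So $k^2$ brackets of size $b\sqrt{2/k}$ suffice. □

Taking $M$ to be $I_{\{Y\in\xi\}}$ times the unit mass $\delta_Y$, we see that $C_n$ converges weakly. In particular, the variable
$$\epsilon_n:=\sup_{t\in T}|(\nu_n-\nu)(A_t)|\le1$$
tends to 0 in probability, and so $E\epsilon_n^2\to0$.

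The second lemma takes the place of Hadamard differentiability. It asks for no regularity in $u$.

**Lemma 3.7** *If $f_u(x)$ is bounded and jointly measurable in $(u,x)$, then*
$$W_n(f):=\sup_{t\in T}\left|\int_{A_t}\mathbb G_nf_u\,(\nu_n-\nu)(du)\right|$$
*satisfies $EW_n(f)\to0$.*

**Proof:** The supremum may be taken over rational $t$, so it is measurable. Let $|f|\le b$, and put $F_n(u)=\mathbb G_nf_u$ and $\|f\|^2=\int Ef_u^2\,\nu(du)$. Clearly $E\int F_n^2\,d\nu\le\|f\|^2$. Given $X_1$, the first summand of $F_n(Y_1)$ is a constant of modulus at most $2b/\sqrt n$, and the other summands are independent and centred. Hence, by symmetry,
$$E\int F_n^2\,d\nu_n=E\big[I_{\{Y_1\in\xi_1\}}F_n(Y_1)^2\big]\le\|f\|^2+\frac{4b^2}n.$$
Since $W_n(f)\le\int|F_n|\,d\nu_n+\int|F_n|\,d\nu$, the Cauchy-Schwarz inequality gives
$$\limsup_nEW_n(f)\le2\|f\|.\tag{3}$$

Suppose now that $f_u(x)=I_{A_s}(u)I_B(x)$ with $B$ measurable. As $A_s\cap A_t=A_{s\wedge t}$,
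$$EW_n(f)\le E\big(|\mathbb G_nI_B|\,\epsilon_n\big)\le(E\epsilon_n^2)^{1/2}\to0.$$
Because $W_n$ is a seminorm, the lemma holds for every finite linear combination $f'$ of these products. For general $f$, (3) then gives
$$\limsup_nEW_n(f)\le\limsup_nEW_n(f-f')\le2\|f-f'\|.$$
The sets $A_s\times B$ form a $\pi$-system that contains the whole space and generates the product $\sigma$-field. The functions $f'$ are therefore dense for $\|\cdot\|$, and the bound can be made arbitrarily small. □

**Proof of Theorem 3.5:**

*Part 1.* Let $c=\inf_Qz>0$, and put $g=1/z$ on $Q$ and $g=0$ elsewhere. On $Q$ we have $g\,d\nu=h\,du$. For $t\in Q$ define
$$\psi_t(X)=g(Y)N_t(X)-\int_{A_t}R_u(X)g(u)^2\,\nu(du).\tag{4}$$
By Fubini's theorem,
$$\mathbb G_n\psi_t=\sqrt n\int_{A_t}g\,d(\nu_n-\nu)-\int_{A_t}g^2D_n\,d\nu.$$
Integrate the identity
$$\frac1{z_n}=\frac1z-\frac{z_n-z}{z^2}+\frac{(z_n-z)^2}{z^2z_n}$$
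over $A_t$ against $\nu_n$, subtract $H_{A_t}=\int_{A_t}g\,d\nu$, and multiply by $\sqrt n$. The result is
$$U^{(n)}_t=\mathbb G_n\psi_t-\int_{A_t}g^2D_n\,d(\nu_n-\nu)+\frac1{\sqrt n}\int_{A_t}\frac{g^2D_n^2}{z_n}\,d\nu_n.\tag{5}$$

The second term of (5) tends to 0 in probability, uniformly in $t$, by Lemma 3.7 with $f_u=g(u)^2R_u$.

For the third term we use Hoeffding's inequality: a binomial variable with $m$ trials deviates from its mean by more than $y$ with probability at most $2e^{-2y^2/m}$. Given $X_i$, the sum $\sum_{j\ne i}R_{Y_i}(X_j)$ is binomial with parameters $n-1$ and $z(Y_i)$. With $a_n=1+\sqrt{\log n}$, it follows that
$$P\Big(\max_{i\le n}|D_n(Y_i)|>a_n\Big)\le2ne^{-2\log n}=\frac2n.$$
Outside this event, and for large $n$, we have $z_n(Y_i)\ge c/2$ for every $Y_i\in Q$. The third term then lies between $0$ and $2a_n^2/(c^3\sqrt n)$ for all $t\in Q$. Therefore
$$\sup_{t\in Q}\big|U^{(n)}_t-\mathbb G_n\psi_t\big|\to_P0.\tag{6}$$

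Finally, apply Lemma 3.6 to the three random measures
$$I_{\{Y\in\xi\}}\delta_Y,\qquad g(Y)I_{\{Y\in\xi\}}\delta_Y,\qquad R_ug(u)^2\nu(du),$$
whose masses are at most $c^{-2}$. It shows that $\mathcal F=\{N_t:t\in T\}\cup\{\psi_t:t\in Q\}$ is polynomially bracketed, and that $N_t$ and $\psi_t$ are $L^2$-continuous in $t$. Proposition 3.1 and (6) prove part 1, with $\Gamma$ and $G$ continuous versions of $\mathbb GN_t$ and $\mathbb G\psi_t$.

*The process $\Delta$.* Assumptions 3.2 and 3.3 give, for some constant $K_2$,
$$E(R_s-R_t)^2\le S(s)+S(t)-2S(s\vee t)+2K|s-t|\le K_2|s-t|.\tag{7}$$
Thus $E(\mathbb GR_s-\mathbb GR_t)^6\le15K_2^3|s-t|^3$. By Kolmogorov's criterion, $\mathbb GR_u$ has a continuous version, which we call $\Delta$.

*Part 2.* We only have to rewrite $\mathbb G\psi_t$. On $Q$ the function $g$ is Lipschitz and of bounded variation. For $F$ vanishing on the axes, as $\Gamma$ does, integration by parts defines $\int_{A_t}g\,dF$ to be
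$$g(t)F(t)-\int_0^{t_1}F(u_1,t_2)\,g(du_1,t_2)-\int_0^{t_2}F(t_1,u_2)\,g(t_1,du_2)+\int_{A_t}F\,dg.$$
This has the form $\int F\,dm_t$, where the $m_t$ are nonrandom signed measures of uniformly bounded total variation. For $F(u)=I_{\{y\le u\}}$ the four terms sum to $g(y)I_{\{y\le t\}}$. Hence (4) reads
$$\psi_t=\int N_u\,m_t(du)-\int_{A_t}R_u\,g(u)h(u)\,du.$$
For $f_u=N_u$ or $R_u$ and a finite signed measure $m$, we have $\mathbb G(\int f_u\,dm)=\int\mathbb Gf_u\,dm$ a.s. Indeed, the second moments of the two sides and their mixed moment all equal $\iint\operatorname{Cov}(f_u,f_v)\,m(du)m(dv)$. This proves (1) almost surely for each $t$.

It holds for all $t$ at once because both sides are continuous. To check this for the first integral, note that $\int F\,dm_t=\int_{A_t}g\,\partial_1\partial_2F\,du$ is continuous in $t$ for smooth $F$ vanishing on the axes, and that $\Gamma$ is a uniform limit of such functions.

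*Part 3.* Adding finitely many $R_u$ to $\mathcal F$ gives the finite-dimensional statement. Let $\pi_k$ send each point to a corner of its cell in the regular $k\times k$ grid. Then $(D_n\circ\pi_k,C_n,U^{(n)})\Rightarrow(\Delta\circ\pi_k,\Gamma,G)$ for each $k$. By (7),
$$E\|D_n-D_n\circ\pi_k\|_{L^2(T)}^2=E\|\Delta-\Delta\circ\pi_k\|_{L^2(T)}^2\le\sqrt2K_2/k.$$
Test against a bounded Lipschitz function, and let $n\to\infty$ and then $k\to\infty$.

*Part 4.* For $u$ in a cell $[s,s']$ of the same grid,
$$I_{\{Y\in E_{s'}\}}I_{\{[s,s']\subseteq\xi\}}\le R_u\le I_{\{Y\in E_s\}}I_{\{[s,s']\cap\xi\ne\emptyset\}}.$$
These $k^2$ brackets have squared size at most
$$S(s)-S(s')+P(\xi\text{ splits }[s,s'])=O(k^{-1}+k^{-\alpha}).$$
Apply Proposition 3.1 to $\mathcal F\cup\{R_u:u\in T\}$ and use (6). □

**Remark 3.8** The proof of part 1 applies to $[0,1]^d$ for every $d$. The only change is that Lemma 3.6 uses $k^d$ brackets of size $b\sqrt{d/k}$.

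# 4 The Uniformity Problem

In [3], uniform convergence of $D_n$ is inferred from a bound like (7), by carrying Example 2.11.14 of [12] over from intervals to rectangles. On an interval, such a bound can be summed along a partition, and so it controls the oscillation of the paths. In the plane it does not: a set may have a great many tiny holes of small total perimeter. We now show that (2) cannot simply be dropped from part 4.

**Example 4.1** There is a pair $(Y,\xi)$, with $\xi$ a $*$-anti-cloud, that satisfies Assumptions 3.2 to 3.4 for every $\tau\in(0,1)$ and for which
$$\sup_{t\in[0,\tau]^2}|D_n(t)|=\sqrt n\quad\text{a.s., for every } n.\tag{8}$$

*Construction.* For $j\ge1$ let
$$q_j=2^{4^j},\qquad L_j=q_j^{-1}\mathbf Z^2+(0,q_j^{-3})^2.$$
Thus $L_j$ is a periodic array of open squares covering a fraction $q_j^{-4}$ of the plane. Take independent variables $Y$ and $\theta$ uniform on $T$, $V$ uniform on $(0,1)$, and $J_k$ uniform on $\{k,\dots,2k-1\}$ for $k\ge1$. Define
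$$B_k=\{t\in\mathbf R^2:1+V<4^kt_1<3+V\},\qquad\rho_k=B_k\cap(L_{J_k}+\theta),\qquad\xi=T\setminus\bigcup_k\rho_k.$$
In words, each vertical band $B_k$ is perforated at a randomly chosen scale.

The bands have disjoint closures. The holes are therefore open rectangles with disjoint closures, and they accumulate only at the axis $t_1=0$. Discard the null event that a side of a hole lies along a side of $T$. Then every point of $T$ on the edge of a hole is a limit of interior points of $\xi$. So is every point of the axis, through the gaps between the bands. Hence $\xi$ is a domain, and its boundary, which lies in countably many segments, is null. It is adapted to the filtration generated by $Y$ and $\xi$, so it is a $*$-anti-cloud in the sense of [3].

*The assumptions.* Write $|\cdot|_1$ for the $\ell^1$ norm. The array $L_j$ has $q_j^2$ squares per unit area. The part of such a square not covered by its translate by $t-s$ has area at most $q_j^{-3}|s-t|_1$. Thus
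$$P(t\in L_j+\theta,\ s\notin L_j+\theta)\le q_j^{-1}|s-t|_1.$$
Also $P(t\in L_j+\theta)=q_j^{-4}$ and $P(t\in B_k,\,s\notin B_k)\le4^k|s-t|_1$. Since $J_k\ge k$,
$$P(s\in\xi,\,t\notin\xi)\le\sum_kP(t\in\rho_k,\,s\notin\rho_k)\le|s-t|_1\sum_k\big(q_k^{-1}+4^kq_k^{-4}\big),$$
and the series converges. In particular the function
$$P(t\in\xi)=1-\sum_kP(t\in B_k)\,E\big(q_{J_k}^{-4}\big)$$
is Lipschitz. It exceeds $1/2$, so Assumption 3.2 holds. Assumption 3.3 holds because $S(t)=(1-t_1)(1-t_2)$. Finally, $P(t\in\xi)$ depends only on $t_1$. On $Q$, then, $1/z$ is a Lipschitz function of $t_1$ times a Lipschitz function of $t_2$, which gives Assumption 3.4.

*Proof of (8).* Fix $n$, and let $J_{k,i}$ be the copy of $J_k$ belonging to $\xi_i$. The values $J_{k,1},\dots,J_{k,n}$ are distinct with probability at least $1-n^2/k$. By Fatou's lemma, they are almost surely distinct for infinitely many $k$. Take such a $k$, and label the sample so that $J_{k,1}<\dots<J_{k,n}$.

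The square $O_k=(2\cdot4^{-k},\,3\cdot4^{-k})^2$ lies in the $k$th band of every individual. Any open square of side at least $2/q_j$, with sides parallel to the axes, contains a whole square of every translate of $L_j$. Moreover,
$$4^{-k}\ge2/q_k,\qquad q_j^{-3}\ge2/q_{j+1}.$$
So $O_k$ contains a square hole of $\xi_1$, which contains a square hole of $\xi_2$, and so on up to $\xi_n$. On the last hole $Z_n=0$, whereas throughout $O_k$
$$z\ge(1-3\cdot4^{-k})^2(1-q_k^{-4}).$$
As $k\to\infty$ this bound tends to 1, and $O_k$ is eventually contained in $Q$. Since $|z_n-z|\le1$, we obtain $\sup_Q|z_n-z|=1$, which is (8). □

In this example $D_n$ has no weak limit in $l^\infty$. Furthermore, $z_n$ vanishes on an open subset of $Q$ for every $n$, so it never enters the domain on which the delta method is applied in [3]. Parts 1 to 3 of Theorem 3.5 hold nonetheless.

The difficulty does not arise for the usual censoring schemes, where (2) follows from Assumption 3.2.

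**Example 4.2** Let $\xi$ be a lower layer, that is, $A_t\subseteq\xi$ whenever $t\in\xi$. This includes bivariate right censoring and Examples 3.7 and 3.10 of [3]. If $\xi$ splits $[s,s']$, then $s\in\xi$ and $s'\notin\xi$. Hence (2) holds with $K_1=K$ and $\alpha=1$. □

**Example 4.3** Let $\xi=\xi'\times\xi''$, where the factors are domains in $[0,1]$ containing 0, as in Example 3.8 of [3]. If $\xi$ splits a square of side $r$, then one factor, say $\xi'$, splits the corresponding side. Let $J$ be the closed $r$-neighbourhood of that side in $[0,1]$. Both $\xi'$ and its complement contain open subintervals of $J$, so $\xi'$ splits the set of division points of every sufficiently fine dyadic partition of $J$.

For a given partition, summing Assumption 3.2 over consecutive division points on $J\times\{0\}$ bounds the probability of this event by $2K\cdot3r$. The events increase with the partition, so the same bound holds for their union. Allowing for both factors, the square is split with probability at most $12Kr$, and (2) holds with $\alpha=1$. □
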